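\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\def\sE{\mathbb{E}} \def\sP{\mathbb{P}} \def\sR{\mathbb{R}}
\def\cB{\mathcal{B}} \def\cE{\mathcal{E}} \def\cF{\mathcal{F}}
\def\cG{\mathcal{G}} \def\cK{\mathcal{K}} \def\cM{\mathcal{M}}
\def\cZ{\mathcal{Z}} \def\bF{\mathbf{F}}
\def\d{\mathrm{d}} \def\eps{\varepsilon}
\def\la{\langle} \def\ra{\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

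\title{Learning Equilibria of Nonconvex Distributed Potential Games\\
with Quadratic Control Costs: A Polynomial Smoothed Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
In a distributed potential game each of $N$ players steers her own diffusion, and Nash equilibria are critical points of a potential that is in general nonconvex. We study how fast the players can learn an exact equilibrium when their noises are independent and additive, their control costs are quadratic, and they interact through bounded Lipschitz functions of the states. The interaction need not be convex, monotone or weak. Suppose that each player's private running cost carries a sufficiently rich Gaussian perturbation of size $\delta$. We prove that, with probability $1-p$, a fictitious play with vanishing exploration comes within $\eps$ of an exact equilibrium of the perturbed game after $\mathrm{poly}(N,L,1/\delta,1/p)\,(1+\log(1/\eps))$ rounds of simultaneous exact best responses. Here $L$ bounds the data and the state dimension of a single player is fixed. The equilibrium found is a strict local minimizer of the potential. Without the perturbation, approximating a locally minimizing equilibrium to a fixed accuracy is PLS-hard. Fictitious play then still converges to a single equilibrium, at an algebraic rate that depends on the game.

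\medskip

\section{Introduction}

Potential games \cite{MS} replace the search for a Nash equilibrium by the minimization of one function. Guo and Zhang \cite{GZ} developed this idea for dynamic games with feedback policies. They showed that full state feedback is restrictive: under a rank condition, a linear-quadratic game has a Markov potential only if it is a team game. They also found a large class with a potential, the \emph{distributed games}, in which every player controls and observes her own state. This class contains crowd motion and synchronization models with heterogeneous players. They left the computation of its equilibria as a problem for future research \cite[Remark 3.1]{GZ}.

The obstacle is nonconvexity. Once the players attract or repel each other strongly, the potential can have many critical points, and some of them can be degenerate. Existing results fall into three groups.

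The first group assumes convexity. For distributed games the closest work is that of Plank and Zhang \cite{PZ}, who treat linear-quadratic games with a convex $\alpha$-potential.

The second group dispenses with convexity and finds approximate equilibria or stationary points \cite{LOPP,CCC,HSPK,JK}. The typical bound is polynomial in $1/\eps$. It gives no control on the distance to a true equilibrium, which an $\eps$-Nash equilibrium need not be close to \cite{EY}.

The third group is qualitative. In potential mean field games, cluster points of fictitious play are equilibria \cite{CH}, and stable equilibria attract it locally \cite{BC}. In almost every finite potential game, best-response dynamics from almost every initial condition converge exponentially fast \cite{SMK}. These results do not bound the time to convergence in terms of the size of the game.

This leaves open whether the potential makes a large nonconvex differential game tractable, in the sense that a true equilibrium can be located with an effort polynomial in the number of players.

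\paragraph{Our work.}
We consider distributed potential games with independent additive noises, quadratic control costs, and bounded Lipschitz interactions through the states. The players may be heterogeneous, and the interaction may be strong and involve any number of players. In one \emph{round}, every player solves exactly one control problem in her own state space.

\begin{itemize}
\item The main result is a polynomial bound in the sense of smoothed analysis \cite{ST}. Take any such game and add to each private running cost a Gaussian field of size $\delta$ that satisfies the richness condition (H.\ref{H:noise}). With probability $1-p$, a decentralized learning rule converges geometrically to an exact Nash equilibrium of the perturbed game, and this equilibrium is a strict local minimizer of the potential. For a fixed state dimension per player, both the waiting time and the inverse rate are polynomial in $N$, the size of the data, $1/\delta$ and $1/p$ (Theorem \ref{thm:main}). We know of no earlier bound of this kind for nonconvex stochastic differential games.

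\item Without the perturbation, approximating an equilibrium that locally minimizes the potential is PLS-hard, even to a fixed accuracy and for pairwise interactions in the plane (Proposition \ref{prop:hard}).

\item In every game of the class, perturbed or not, the same fictitious play without exploration converges to a single Nash equilibrium at a game-dependent algebraic rate. The equilibria need not be isolated (Theorem \ref{thm:all}).
\end{itemize}

\paragraph{Our approach.}
Geometric convergence follows once the iterates are nearly stationary at a point where the Hessian of the potential has a spectral gap. One cannot get the gap by a union bound over equilibria, since there may be exponentially many. Nor can one regard the point reached as independent of the perturbation.

We therefore let each player add to her cost a random walk that runs backward and vanishes at a random round. Viewed forward in time, the total perturbation is almost a martingale, so it feeds little energy into the system. A Lyapunov function then shows that the best-response residual is small at most rounds. If the Hessian had a flat or negative direction at such a round, the increments of the perturbation would accumulate along it and the residual could not stay small. Hence most rounds have a spectral gap. Finally, the round at which the walk vanishes is statistically almost indistinguishable from a typical one. This last step is where the randomness of the game is used.

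Several ingredients are known. The update rule is a discounted form of smooth fictitious play \cite{HS}, and on path space it is the entropy-regularized natural policy gradient step of \cite{CCC}. Paths of Gaussian instances were used to bound condition numbers of polynomial systems in \cite{BP,BuC}. It is also known that noise drives an iteration away from strict saddles \cite{Pe,JGNKJ}. Such arguments exclude negative curvature, whereas we must also exclude small positive curvature. Theorem \ref{thm:all} uses the method of {\L}ojasiewicz and Simon \cite{Lo,Si,AMA}.

\paragraph{Notation.}
We write $I_N=\{1,\dots,N\}$ and $x_{-i}=(x_j)_{j\ne i}$. The relative entropy is $H(\cdot|\cdot)$, and matrices carry the Frobenius norm. A \emph{cost field} is a pair $y=(y^{\rm r},y^{\rm t})$ of bounded Borel functions on $[0,1]\times\sR^d$ and on $\sR^d$. Its norm and its value on a path $X$ are
\[
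\|y\|=\sup|y^{\rm r}|+\sup|y^{\rm t}|,\qquad
y(X)=\int_0^1y^{\rm r}(t,X_t)\,\d t+y^{\rm t}(X_1).
\]
A function on $[0,1]\times\sR^d$ is regarded as a cost field with $y^{\rm t}=0$. We denote by $\cB$ the Banach space of $N$-tuples $w=(w_i)$ of cost fields, with norm $|w|=(\sum_i\|w_i\|^2)^{1/2}$. The main proofs are in Section \ref{sec:proofs}.

\section{Distributed Potential Game and Its Nash Equilibrium}

\begin{Definition}[The game $\cG(\xi)$]
Let $W^1,\dots,W^N$ be independent $d$-dimensional Brownian motions. The policy class $\pi_i$ of player $i$ consists of the Borel maps $\phi_i:[0,1]\times\sR^d\to\sR^d$ of linear growth in $x$, uniformly in $t$. Her state is the weak solution of
\[
\d X^i_t=b_i(t,X^i_t)\,\d t+\sigma_i\big(\phi_i(t,X^i_t)\,\d t+\d W^i_t\big),\qquad X^i_0=x^0_i,
\]
and the states $X=(X^1,\dots,X^N)$ are independent. Given bounded Borel \emph{private costs} $\xi_i:[0,1]\times\sR^d\to\sR$, she minimizes
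\[
V_i(\phi)=\sE\left[\int_0^1\Big(\frac{\lambda_i}{2}|\phi_i(t,X^i_t)|^2+\xi_i(t,X^i_t)+f_i(t,X_t)\Big)\d t+g_i(X_1)\right].
\]
\end{Definition}

\begin{Assumption}\label{H:game}
All coefficients are Borel, each $\sigma_i$ is an invertible matrix, and $\lambda_i\ge1$. There are a constant $L\ge1$ and Borel functions $F(t,x)$ and $G(x)$ such that for all $i\in I_N$:
\begin{enumerate}[(1)]
\item $f_i-F$ and $g_i-G$ do not depend on $x_i$;
\item $|x^0_i|$, $|b_i|$, $|\sigma_i|$, $|f_i|$, $|g_i|$, $|F|$ and $|G|$ are at most $L$;
\item $f_i$ and $g_i$ are $L$-Lipschitz in $x_i$.
\end{enumerate}
\end{Assumption}

The condition $\lambda_i\ge1$ only fixes the unit of cost. A horizon $T$ is reduced to $1$ by a time change, which multiplies $L$ by at most $\max(1,T)$. By \cite[Theorem 3.1]{GZ}, Item (1) implies that a unilateral deviation changes $V_i$ by the same amount as it changes the potential
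\[
\Phi(\phi)=\sum_{i=1}^N\sE\left[\frac{\lambda_i}{2}\int_0^1|\phi_i(t,X^i_t)|^2\d t+\xi_i(X^i)\right]+\sE[\bF],
\qquad \bF\coloneqq\int_0^1F(t,X_t)\,\d t+G(X_1).
\]

\begin{Example}[Crowd motion]\label{ex:crowd}
As in \cite[Example 3.1]{GZ}, let $f_i=\sum_{j\ne i}h_{ij}(t,x_i-x_j)$ and $g_i=\ell_i(x_i)+\sum_{j\ne i}\bar h_{ij}(x_i-x_j)$, with $h_{ij}(t,x)=h_{ji}(t,-x)$ and $\bar h_{ij}(x)=\bar h_{ji}(-x)$. If these functions are bounded by $L_0$ and $L_0$-Lipschitz in $x$, then the conditions on the costs in (H.\ref{H:game}) hold for every $L\ge N^2L_0$.
\end{Example}

Let $Q_i^{\phi_i}$ be the law of $X^i$, and let $P_i$ be this law for $\phi_i=0$. We use two measures of error:
\[
\Gap(\phi)=\max_{i}\Big(V_i(\phi)-\inf_{\phi_i'\in\pi_i}V_i(\phi_i',\phi_{-i})\Big),\qquad
D(\phi,\phi^*)=\sum_{i=1}^N\sE\int_0^1|\phi_i-\phi_i^*|^2(t,X^i_t)\,\d t,
\]
where $X$ is driven by $\phi$. By Girsanov's theorem, $D(\phi,\phi^*)=2\sum_iH(Q_i^{\phi_i}|Q_i^{\phi_i^*})$. Thus $D$ also controls the total variation distance between the laws of the whole system.

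\begin{Definition}
A profile $\phi^*$ is a \emph{Nash equilibrium} if $\Gap(\phi^*)=0$. It is a \emph{local minimizer} of $\Phi$ if, for some $c\ge0$, we have $\Phi(\phi)\ge\Phi(\phi^*)+cD(\phi,\phi^*)$ whenever $D(\phi,\phi^*)$ is small enough. It is a \emph{strict} local minimizer if one can take $c>0$.
\end{Definition}

A single player's problem is solved by the classical logarithmic transformation \cite{Fl}. For a cost field $y$, set
\[
v_i(y)=-\lambda_i\log\sE^{P_i}\big[e^{-y(X^i)/\lambda_i}\big],\qquad
\d Q_i^y=e^{(v_i(y)-y(X^i))/\lambda_i}\,\d P_i .
\]
Since $\lambda_i\ge1$,
\begin{equation}\label{eq:ratio}
e^{-2\|y-y'\|}\le \d Q_i^y/\d Q_i^{y'}\le e^{2\|y-y'\|}.
\end{equation}

\begin{Lemma}\label{lem:BR}
Assume (H.\ref{H:game}), and let $y$ be a cost field with $y^{\rm t}$ Lipschitz. There is a bounded policy $\phi_i[y]$, obtained from one linear parabolic equation on $[0,1]\times\sR^d$, under which $X^i$ has law $Q_i^y$. For every $\phi_i\in\pi_i$,
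\begin{equation}\label{eq:gibbs}
\sE\left[\frac{\lambda_i}{2}\int_0^1|\phi_i(t,X^i_t)|^2\d t+y(X^i)\right]=v_i(y)+\lambda_iH(Q_i^{\phi_i}|Q_i^y).
\end{equation}
In particular, $\phi_i[y]$ minimizes the left-hand side.
\end{Lemma}

The proof is recalled in Appendix \ref{app}.

\section{Learning Nash Equilibria of Distributed Potential Game}

\subsection{Fictitious Play for Arbitrary Private Costs}

For $w\in\cB$, let $\sE^w$ be the expectation under $Q^w=\bigotimes_iQ_i^{w_i}$. The interaction cost that player $i$ faces under $Q^w$ is the cost field $R_i(w)$ given by
\[
R_i(w)^{\rm r}(t,x)=\sE^w[f_i(t,x,X^{-i}_t)],\qquad R_i(w)^{\rm t}(x)=\sE^w[g_i(x,X_1^{-i})].
\]
Let $\cZ\subset\cB$ be the closed convex set of all $z$ such that $|z_i^{\rm r}|\le L$, $|z_i^{\rm t}|\le L$ and $z_i^{\rm t}$ is $L$-Lipschitz for each $i$. The map $R=(R_i)$ takes values in $\cZ$. Throughout the paper,
\[
A=2L\sqrt N,\qquad \eta=\frac1{10A}.
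\]

\begin{Definition}[Fictitious play]
Let $z^0\in\cZ$, and let $(\xi^m)_{m\ge0}$ be a sequence of private costs. In round $m$, all players simultaneously play and update according to
\begin{equation}\label{eq:FP}
w^m_i=z^m_i+\xi^m_i,\qquad \phi_i^m=\phi_i[w_i^m],\qquad z_i^{m+1}=(1-\eta)z_i^m+\eta R_i(w^m).
\end{equation}
\end{Definition}

Thus each player responds optimally to a discounted average of the interaction costs she has faced. She needs neither the potential nor the costs of the others. In Example \ref{ex:crowd}, a round requires of her one backward equation, one forward equation, and the convolution of her kernels with the state laws of the others, all in dimension $d$.

\begin{Theorem}\label{thm:all}
Assume (H.\ref{H:game}), let $\xi$ be any private costs, and run \eqref{eq:FP} with $\xi^m=\xi$ for all $m$. Then there are a Nash equilibrium $\phi^*$ of $\cG(\xi)$ and constants $C,a>0$, depending on the game and on $z^0$, such that $D(\phi^m,\phi^*)+\Gap(\phi^m)\le Cm^{-a}$ for all $m\ge1$.
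\end{Theorem}

The rate is not geometric in general.

\begin{Example}
Take $N=2$, $d=1$, $\sigma_i=\lambda_i=1$, and let $x_i^0,b_i,\xi_i,f_i$ vanish. Let $g_1=g_2=-\beta\sin x_1\sin x_2$, with $1/\beta=\sE\sin^2W^1_1=(1-e^{-2})/2$. Since $1/\beta>1/3$, the fourth cumulant of $\sin W_1^1$ is negative. If $z_i^0=(0,-s_0\sin)$ with $s_0>0$ small, then $z^m_i=(0,-s_m\sin)$, where $s_{m+1}=s_m-cs_m^3+O(s_m^5)$ and $c>0$. Hence $\phi^*=0$, and $D(\phi^m,\phi^*)$ is of exact order $1/m$.
\end{Example}

If one asks for an equilibrium that locally minimizes the potential, the difficulty is not specific to fictitious play.

\begin{Proposition}\label{prop:hard}
There are a bounded Lipschitz map $s:\sR^2\to\sR^2$ and a constant $\eps_0>0$ such that the following problem is PLS-hard. The input is a game with $d=2$, $\sigma_i=I$, $\lambda_i=1$, vanishing $x^0_i,b_i,\xi_i,f_i$, and $g_i=G$. Here $G$ is a sum of bilinear forms in the pairs $(s(x_i),s(x_j))$, $i\ne j$, with rational coefficients, and (H.\ref{H:game}) holds with $L=O(N)$. The task is to compute the vectors $\sE[s(X_1^i)]$, $i\in I_N$, each to within $\eps_0$, under some Nash equilibrium that is a local minimizer of $\Phi$.
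\end{Proposition}

\subsection{Polynomial Bound for Randomly Perturbed Private Costs}

Let $c_i:[0,1]\times\sR^d\to[-L,L]$ be arbitrary Borel functions, let $\delta\in(0,1]$, and let
\begin{equation}\label{eq:smoothed}
\xi_i=c_i+\delta\sum_{j\ge1}\gamma_{ij}\psi_j,\qquad i\in I_N,
\end{equation}
where the $\gamma_{ij}$ are independent standard Gaussian variables. The functions $\psi_j$ must approximate Lipschitz functions at a polynomial price.

\begin{Assumption}\label{H:noise}
The functions $\psi_j:[0,1]\times\sR^d\to\sR$ are Borel, and $\sum_j\sup|\psi_j|\le1$. There is an integer $q\ge1$ with the following property. If $\epsilon\in(0,1/2]$ and $y:[0,1]\times\sR^d\to[-1,1]$ is $1$-Lipschitz and vanishes for $|x|\ge1/\epsilon$, then there are real numbers $a_j$, $j\le\epsilon^{-q}$, with
\[
\sup\Big|y-\sum_{j\le\epsilon^{-q}}a_j\psi_j\Big|\le\epsilon,\qquad \sum_ja_j^2\le\epsilon^{-2q}.
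\]
\end{Assumption}

\begin{Example}\label{ex:basis}
For $l\ge1$, take the multilinear nodal functions of the grid $2^{-l}\mathbb Z^{d+1}$ whose nodes lie in $[0,1]\times[-2^l,2^l]^d$. Their number $n_l$ is at most $2^{(4d+2)l}$. Multiply them by $2^{-l}/n_l$ and list them level by level. Given $y$ and $\epsilon$, interpolate $y$ at the first level with $2^l\ge\sqrt{d+1}/\epsilon$. The error is at most $\epsilon$, only the first $ln_l$ functions are used, and $\sum_ja_j^2\le4^ln_l^3$. So (H.\ref{H:noise}) holds with $q$ depending only on $d$.
\end{Example}

Given a failure probability $p\in(0,1)$, set
\begin{equation}\label{eq:param}
\Lambda=\Big\lceil\frac{100A}{\delta p}\Big\rceil,\qquad k=\Lambda^{18q},\qquad \Gamma=\Lambda^{32q},\qquad \theta=\Gamma^{-44},\qquad M=\Gamma^{86}.
\end{equation}

\begin{Definition}[Fictitious play with vanishing exploration]\label{def:alg}
Draw a common integer $n$ uniformly from $\{0,\dots,M-1\}$. Each player $i$ draws standard Gaussian variables $\zeta^l_{ij}$. All these draws are independent of each other and of $\xi$. The players then run \eqref{eq:FP} from a deterministic $z^0\in\cZ$ with
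\[
\xi_i^m=\xi_i+\delta\theta\sum_{m\le l<n}\ \sum_{j\le k}\zeta^l_{ij}\psi_j .
\]
\end{Definition}

From round $n$ on, the players use their true costs $\xi_i$. They never need to know how $\xi_i$ splits into $c_i$ and the Gaussian part.

\begin{Theorem}\label{thm:main}
Assume (H.\ref{H:game}) and (H.\ref{H:noise}). Let $\xi$ be given by \eqref{eq:smoothed}, and let $(\phi^m)$ be generated as in Definition \ref{def:alg}. With probability at least $1-p$ over $\xi$ and the players' draws, there is a Nash equilibrium $\phi^*$ of $\cG(\xi)$ that is a strict local minimizer of $\Phi$ and satisfies
\[
\max\big\{D(\phi^m,\phi^*),\ \Gap(\phi^m)\big\}\le\exp\Big(-\frac{m-M}{\Gamma^{11}}\Big)\qquad\text{for all }m\ge M.
\]
In particular, for every $\eps\in(0,1)$, both errors are at most $\eps$ after
\[
\Big(\frac{2NL}{\delta p}\Big)^{Cq}\Big(1+\log\frac1\eps\Big)
\]
rounds, where $C$ is a universal constant.
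\end{Theorem}

\begin{Remark}
Only the private costs are random. The dynamics and the interaction are arbitrary within (H.\ref{H:game}). This differs from the smoothed analysis of local max-cut and of finite network coordination games \cite{ABPW,BKM}, where the pairwise weights are perturbed and the proofs count sequences of discrete moves. Those works analyze the unmodified improvement dynamics. We do not know whether Theorem \ref{thm:main} holds without exploration.
\end{Remark}

\begin{Remark}
Theorem \ref{thm:main} counts rounds with exact best responses and exact expectations, not arithmetic operations. The exponents in \eqref{eq:param} keep the proof short and are far too large for practical use. The limit need not be a global minimizer of $\Phi$. Correlated noises, controlled volatilities and interactions through the actions are allowed in \cite{GZ} but are not covered here.
\end{Remark}

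\section{Proofs of Main Results}\label{sec:proofs}

Condition (H.\ref{H:game}) is in force throughout this section.

\subsection{Derivatives and a Lyapunov Function}

For $z,\xi\in\cB$ and $w=z+\xi$, define
\[
r(z,\xi)=R(w)-z,\qquad \Psi(z,\xi)=\sum_iv_i(w_i)+\sE^w\Big[\bF-\sum_iz_i(X^i)\Big].
\]
We call $r$ the residual. For $z\in\cZ$ we have $|z|\le A$ and $|r|\le2A$.

Let $z,z'\in\cZ$, let $\xi$ be private costs, and write $\phi[w]=(\phi_i[w_i])_i$ and $w'=z'+\xi$. By \eqref{eq:gibbs}, $\Psi(z,\xi)=\Phi(\phi[w])$. Against $\phi[w]_{-i}$, player $i$ faces the cost field $\xi_i+R_i(w)=w_i+r_i$. Hence Lemma \ref{lem:BR} and \eqref{eq:ratio} give
\begin{equation}\label{eq:errors}
\Gap(\phi[w])\le2|r(z,\xi)|,\qquad D(\phi[w],\phi[w'])\le4\sum_i\|w_i-w'_i\|\le2A|z-z'|.
\end{equation}

Let $\cK_w$ be the Hilbert space of tuples $u=(u_i)$, with $u_i\in L^2(Q_i^{w_i})$ taken modulo constants, and with the inner product
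\[
\la u,u'\ra_w=\sum_i\lambda_i^{-1}\Cov_{Q^w}(u_i,u'_i).
\]
Each $u\in\cB$ defines the element $(u_i(X^i))_i$ of $\cK_w$, and $\|u\|_w\le|u|$. For $u\in\cK_w$, put $u_i^\circ=u_i-\sE^wu_i$ and $S_u=\sum_i\lambda_i^{-1}u_i^\circ$. By independence, $\sE^wS_u^2\le\|u\|_w^2$. Define $B_wu\in\cB$ by
\[
(B_wu)_i^{\rm r}(t,x)=-\sE^w[f_i(t,x,X_t^{-i})S_u],\qquad (B_wu)_i^{\rm t}(x)=-\sE^w[g_i(x,X_1^{-i})S_u].
\]

\begin{Lemma}\label{lem:deriv}
The maps $R$ and $\Psi$ are real analytic, and the following hold.
\begin{enumerate}[(1)]
\item The derivative of $R$ at $w$ is $B_w$. For $u\in\cK_w$, both components of $(B_wu)_i$ are bounded by $L\|u\|_w$ and are $L\|u\|_w$-Lipschitz in $x$. In particular $|B_wu|\le A\|u\|_w$. For $u\in\cB$, we have $|B_wu-B_{w'}u|\le2A|w-w'||u|$.
\item As an operator on $\cK_w$, $B_w$ is compact and self-adjoint, has norm at most $A$, and satisfies
\begin{equation}\label{eq:sym}
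\la u',B_wu\ra_w=-\sum_{i\ne j}(\lambda_i\lambda_j)^{-1}\sE^w\big[\bF\,(u'_i)^\circ\,u_j^\circ\big].
\end{equation}
\item We have $\partial_z\Psi(z,\xi)u=-\la r(z,\xi),u\ra_w$. If $z\in\cZ$, then
\[
|\Psi|\le\tfrac12A|\xi|+\tfrac32A^2,\qquad |\partial_\xi\Psi\,u|\le3A|u|,\qquad \partial^2_\xi\Psi(u,u)\le2A^2|u|^2 .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
The map $w\mapsto\exp(-\sum_iw_i(X^i)/\lambda_i)$ is analytic from $\cB$ into the bounded functions on path space. This gives the analyticity of $R$ and $\Psi$. For bounded $Y$, the first two derivatives of $w\mapsto\sE^wY$ are $-\sE^w[YS_u]$ and $\sE^w[(Y-\sE^wY)S_uS_{u'}]$. They are bounded by $\|Y\|_\infty\|u\|_w$ and $2\|Y\|_\infty|u||u'|$, respectively. Item (1) follows.

By independence, the term $j=i$ of $S_u$ does not contribute to $(B_wu)_i$. So \eqref{eq:sym} holds with $\mathbf f_i=\int_0^1f_i(t,X_t)\,\d t+g_i(X_1)$ in place of $\bF$. The difference $\mathbf f_i-\bF$ depends only on $X^{-i}$, and $(u_i')^\circ$ is centered, so this difference contributes nothing. This proves \eqref{eq:sym}. The form \eqref{eq:sym} is symmetric, and it is a finite sum of forms with bounded kernels $\sE^w[\bF|X^i,X^j]$. Hence the operator is self-adjoint and Hilbert--Schmidt. The norm bound follows from Item (1).

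The function $v_i$ is concave, with derivative $u_i\mapsto\sE^wu_i$, and $|v_i(w_i)|\le\|w_i\|$. As above, $\sE^w[\bF u_i^\circ]=\sE^w[\mathbf f_iu_i^\circ]=\Cov_{Q^w}(R_i(w),u_i)$. This gives the formula for $\partial_z\Psi$, and also $\partial_\xi\Psi\,u=\sum_i\sE^wu_i-\la r,u\ra_w$. For $z\in\cZ$ we have $\sum_i\|z_i\|\le A^2/2$ and $|\bF-\sum_iz_i(X^i)|\le A^2$. The three bounds follow.
\end{proof}

The symmetry in \eqref{eq:sym} is the form that the symmetric Jacobian condition of \cite{GZ} takes here. We write $\kappa(w)\in[0,A]$ for the maximum of the spectrum of $B_w$ on $\cK_w$. The number $1-\kappa(w)$ plays the role of the smallest eigenvalue of the Hessian of the potential.

\begin{Lemma}\label{lem:descent}
Let $\cE(z,\xi)=4A^2\Psi(z,\xi)+|r(z,\xi)|^2$. For $z\in\cZ$ and $r=r(z,\xi)$,
\[
\cE(z+\eta r,\xi)\le\cE(z,\xi)-\eta|r|^2 .
\]
\end{Lemma}

\begin{proof}
Let $0\le s\le\eta$. Since $2s\|r_i\|\le0.4$, \eqref{eq:ratio} gives $\frac45\|r\|_w\le\|r\|_{w+sr}\le\frac54\|r\|_w$. By Lemma \ref{lem:deriv}(1),
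\[
r(z+sr,\xi)=(1-s)r+\varrho_s,\qquad |\varrho_s|=|R(w+sr)-R(w)|\le\tfrac54sA\|r\|_w\le\tfrac18\|r\|_w .
\]
As $s\le1/20$, Lemma \ref{lem:deriv}(3) yields
\[
\frac{\d}{\d s}\Psi(z+sr,\xi)=-\la(1-s)r+\varrho_s,r\ra_{w+sr}\le\Big(-\frac{19}{20}\cdot\frac{16}{25}+\frac5{32}\Big)\|r\|_w^2\le-\frac25\|r\|_w^2 .
\]
By convexity of the square, $|r(z+\eta r,\xi)|^2\le(1-\eta)|r|^2+\frac{25}{16}\eta A^2\|r\|_w^2$. The claim follows because $\frac{25}{16}\le4\cdot\frac25$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We need three more lemmas. The first is proved in Appendix \ref{app}.

\begin{Lemma}\label{lem:min}
For all $w,w'\in\cB$, we have $\kappa(w')\le e^{2|w-w'|}\kappa(w)+A^2|w-w'|$. If $\xi$ are private costs, $z\in\cZ$, $r(z,\xi)=0$ and $\kappa(z+\xi)<1$, then $\phi[z+\xi]$ is a strict local minimizer of $\Phi$.
\end{Lemma}

The second says that a spectral gap and a small residual force geometric convergence. Along \eqref{eq:FP} we write $r^m=r(z^m,\xi^m)$, so that $z^{m+1}=z^m+\eta r^m$.

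\begin{Lemma}\label{lem:local}
Run \eqref{eq:FP} with $\xi^m=\xi$ for all $m$. Suppose that $\kappa(w^0)\le1-\mu$ and $|r^0|\le\mu^4/(512A^3)$ for some $\mu\in(0,1/2]$. Then there is a Nash equilibrium $\phi^*$ that is a strict local minimizer of $\Phi$ and satisfies
\[
\max\{D(\phi^m,\phi^*),\Gap(\phi^m)\}\le(1-\eta\mu/4)^m,\qquad m\ge0.
\]
\end{Lemma}

\begin{proof}
Put $\Delta=\mu^2/(32A^2)$ and $T=(1-\eta)I+\eta B_{w^0}$. On $\cB$, consider the norm $|u|_*=\|u\|_{w^0}+\frac\mu{2A}|u|$, which satisfies $\frac\mu{2A}|u|\le|u|_*\le2|u|$. The spectrum of $T$ on $\cK_{w^0}$ lies in $[0,1-\eta\mu]$, and $|Tu|\le(1-\eta)|u|+\eta A\|u\|_{w^0}$. Hence $|Tu|_*\le(1-\eta\mu/2)|u|_*$.

We prove by induction that $|r^m|_*\le(1-\eta\mu/4)^m|r^0|_*$. If this holds up to $m$, then
\[
\sum_{l\le m}|w^{l+1}-w^l|\le\eta\cdot\frac{2A}{\mu}\cdot\frac4{\eta\mu}\cdot2|r^0|\le\Delta .
\]
So Lemma \ref{lem:deriv}(1) gives $|r^{m+1}-Tr^m|\le2A\Delta\eta|r^m|$. Therefore
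\[
|r^{m+1}-Tr^m|_*\le\frac{8A^2\Delta\eta}{\mu}|r^m|_*=\frac{\eta\mu}4|r^m|_* ,
\]
which completes the induction.

It follows that $z^m$ converges to some $z^*\in\cZ$ with $r(z^*,\xi)=0$, and that both $|z^m-z^*|$ and $|r^m|$ are at most $\Delta(1-\eta\mu/4)^m$. By \eqref{eq:errors}, $\phi^*=\phi[z^*+\xi]$ is a Nash equilibrium and the stated bounds hold. Finally, Lemma \ref{lem:min} gives $\kappa(z^*+\xi)\le e^{2\Delta}(1-\mu)+A^2\Delta<1$, so $\phi^*$ is a strict local minimizer.
\end{proof}

The third lemma says that the first $k$ modes of the perturbation excite every nearly flat or unstable eigendirection. It is the only place where the approximation property in (H.\ref{H:noise}) is used. Let $\psi_{ij}\in\cB$ have $\psi_j$ as its $i$-th entry and zero elsewhere.

\begin{Lemma}\label{lem:excite}
Assume (H.\ref{H:noise}). Let $w\in\cB$ have Lipschitz terminal parts and satisfy $|w|\le\Lambda^2$. If $e\in\cK_w$ is a unit eigenvector of $B_w$ with eigenvalue $\kappa\ge1/2$, then
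\[
\Big(\sum_{i\in I_N}\sum_{j\le k}\la e,\psi_{ij}\ra_w^2\Big)^{1/2}\ge5\Lambda^{-13-18q}.
\]
\end{Lemma}

\begin{proof}
The element $y=B_we/\kappa$ of $\cB$ equals $e$ in $\cK_w$. By Lemma \ref{lem:deriv}(1), the functions $y_i^{\rm r}$ and $y_i^{\rm t}$ are bounded by $2L$ and are $2L$-Lipschitz in $x$. We approximate $y$ by a combination of the $\psi_{ij}$.

By \eqref{eq:ratio}, $\sE^w\int_0^1|\phi_i[w_i](t,X^i_t)|^2\d t=2H(Q_i^{w_i}|P_i)\le4\Lambda^2$. The state equation then gives, in $L^2(Q^w)$,
\begin{equation}\label{eq:moments}
\|X^i_t\|_{L^2}\le3L\Lambda,\qquad \|X_t^i-X_s^i\|_{L^2}\le3L\Lambda|t-s|^{1/2}.
\end{equation}
Let $h=\Lambda^{-6}$. For $s\in[0,1]$, let $\tau_s$ be the triangular probability density of half-width $h$ centered at the point of $[h,1-h]$ nearest to $s$. It is bounded by $1/h$, is $h^{-2}$-Lipschitz, and is supported in $[0,1]\cap[s-2h,s+2h]$. Let $\chi(x)=\min\{1,(2-h|x|)^+\}$, so that $0\le1-\chi(x)\le h|x|$. Define the running cost
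\[
\tilde y_i(t,x)=\chi(x)\Big(\int_0^1\tau_s(t)\,y_i^{\rm r}(s,x)\,\d s+\tau_1(t)\,y_i^{\rm t}(x)\Big).
\]
By \eqref{eq:moments} and Minkowski's inequality,
\[
\|\tilde y_i(X^i)-y_i(X^i)\|_{L^2}\le2\cdot2L\cdot3L\Lambda(\sqrt{2h}+h)\le24L^2\Lambda^{-2}.
\]
The function $h^2\tilde y_i/(12L)$ is bounded by $1$, is $1$-Lipschitz, and vanishes for $|x|\ge2/h$. Apply (H.\ref{H:noise}) to it with $\epsilon=h^3$, for which $\epsilon^{-q}=k$. This gives numbers $a_{ij}$, $j\le k$, with
\[
\sup\Big|\tilde y_i-\sum_ja_{ij}\psi_j\Big|\le12Lh,\qquad
\Big(\sum_{i,j}a_{ij}^2\Big)^{1/2}\le6A\Lambda^{12+18q}\le\tfrac1{10}\Lambda^{13+18q}.
\]
Thus $\|e-\sum_{i,j}a_{ij}\psi_{ij}\|_w\le25L^2\sqrt N\Lambda^{-2}\le1/2$, and so $\sum_{i,j}a_{ij}\la e,\psi_{ij}\ra_w\ge1/2$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $K=\Gamma^{10}$ and $\mu=1/K$. We show that, with probability at least $1-p$,
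\begin{equation}\label{eq:good}
\kappa(w^n)\le1-\mu\qquad\text{and}\qquad|r^n|\le\Gamma^{-41}.
\end{equation}
This suffices. Indeed, $\xi^m=\xi$ for $m\ge n$ and $\Gamma^{-41}\le\mu^4/(512A^3)$, so Lemma \ref{lem:local} applies from round $n<M$ on. Its rate satisfies $\eta\mu/4\ge\Gamma^{-11}$. Note that $\kappa$ is continuous by Lemma \ref{lem:min}, so \eqref{eq:good} is a measurable condition on $(n,\xi^0,\dots,\xi^n)$.

\medskip\noindent\emph{Step 1: a reference sequence that does not depend on $n$.}
For $0\le m\le2M$, let $s_m=1-m\theta^2$. Since $M\theta^2=\Gamma^{-2}$, we have $s_m\in[1/2,1]$. Let $\hat\gamma^0,\hat\zeta^0,\hat\zeta^1,\dots$ be independent standard Gaussian vectors in $\sR^{Nk}$, independent of $n$ and of $(\gamma_{ij})$. Set
\[
\hat\gamma^{m+1}=\frac{s_{m+1}}{s_m}\hat\gamma^m+\theta\sqrt{\frac{s_{m+1}}{s_m}}\,\hat\zeta^m,\qquad
\hat\xi_i^m=c_i+\delta\sum_{j\le k}\hat\gamma^m_{ij}\psi_j+\delta\sum_{j>k}\gamma_{ij}\psi_j .
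\]
The covariance of $\hat\gamma^m$ and $\hat\gamma^{m'}$ is $s_{\max(m,m')}I$. Hence, given $n$, the reversed sequence $\hat\gamma^n,\dots,\hat\gamma^0$ is a random walk with $\mathcal N(0,\theta^2I)$ steps and an independent $\mathcal N(0,s_nI)$ starting point. The corresponding coefficients in Definition \ref{def:alg} have the same description, with an $\mathcal N(0,I)$ starting point.

The relative entropy of $\mathcal N(0,s_nI)$ with respect to $\mathcal N(0,I)$ is
\[
\tfrac12Nk(s_n-1-\log s_n)\le\tfrac12Nk\,\Gamma^{-4},
\]
and $Nk\le\Gamma$. By Pinsker's inequality, replacing $(\xi^m)$ by $(\hat\xi^m)$ changes the probability of \eqref{eq:good} by at most $1/\Gamma$.

From now on we run \eqref{eq:FP} with the reference sequence up to round $2M$, and we write $\xi^m$ for $\hat\xi^m$. The whole trajectory is then independent of $n$. Let $\cF_m$ be generated by $(\gamma_{ij})_{j>k}$ and $\hat\gamma^0,\dots,\hat\gamma^m$. Both $w^m$ and $z^{m+1}$ are $\cF_m$-measurable. We write $\xi^{m+1}-\xi^m=u^m=\bar u^m+\tilde u^m$, where
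\[
\bar u^m=-\frac{\delta\theta^2}{s_m}\sum_{i,\,j\le k}\hat\gamma^m_{ij}\psi_{ij},\qquad
\tilde u^m=\delta\theta\sqrt{\frac{s_{m+1}}{s_m}}\sum_{i,\,j\le k}\hat\zeta^m_{ij}\psi_{ij}.
\]
The term $\tilde u^m$ is centered and independent of $\cF_m$. Since $\sum_j\sup|\psi_j|\le1$ and $\delta\le1$,
\begin{equation}\label{eq:increments}
\sE|\xi^m|\le A,\qquad \sE|\bar u^m|\le A\theta^2,\qquad \sE|u^m|^2\le A^2\theta^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the residual is small at a typical round.}
Let $\cE^m=\cE(z^m,\xi^m)$. Lemma \ref{lem:descent} gives $\cE(z^{m+1},\xi^m)\le\cE^m-\eta|r^m|^2$. It remains to account for the change of $\xi$. Since $R$ is $A$-Lipschitz,
\[
|r^{m+1}|^2-|r(z^{m+1},\xi^m)|^2\le2A|r^{m+1}||u^m|\le\frac\eta2|r^{m+1}|^2+20A^3|u^m|^2 .
\]
The term $\partial_\xi\Psi(z^{m+1},\xi^m)\tilde u^m$ has mean zero. So Lemma \ref{lem:deriv}(3) gives
\[
\sE\big[\Psi(z^{m+1},\xi^{m+1})-\Psi(z^{m+1},\xi^m)\big]\le3A\,\sE|\bar u^m|+A^2\,\sE|u^m|^2 .
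\]
Combining these bounds with \eqref{eq:increments} and $A\ge2$, we obtain
\[
\sE\cE^{m+1}-\sE\cE^m\le-\eta\,\sE|r^m|^2+\frac\eta2\,\sE|r^{m+1}|^2+17A^6\theta^2 .
\]
Sum over $m<2M$, and use $\sE|\Psi(z^m,\xi^m)|\le2A^2$ and $|r^0|\le2A$. This yields
\[
\frac\eta2\sum_{m<2M}\sE|r^m|^2\le16A^4+4A^2+34A^6\Gamma^{-2}\le5A^6 .
\]
Hence $\sum_{m<2M}\sE|r^m|^2\le100A^7\le\Gamma$. The increments $\Delta w^m=w^{m+1}-w^m=\eta r^m+u^m$ then also satisfy $\sum_{m<2M}\sE|\Delta w^m|^2\le\Gamma$. Averaging over $n$, we get
\begin{equation}\label{eq:typical}
\max\big\{\sE|r^{n+l}|^2,\ \sE|\Delta w^{n+l}|^2\big\}\le\frac\Gamma M=\Gamma^3\theta^2,\qquad0\le l\le K.
\end{equation}
Since also $\sE|w^n|\le2A\le\Lambda$, Markov's inequality gives
\begin{equation}\label{eq:easy}
\sP(|r^n|>\Gamma^{-41})\le\Gamma^{-3},\qquad \sP(|w^n|>\Lambda^2)\le1/\Lambda .
\end{equation}

\medskip\noindent\emph{Step 3: there is a spectral gap at a typical round.}
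Define
\[
Z=A\sum_{l<K}|\bar u^{n+l}|+2AK\sum_{l<K}|\Delta w^{n+l}|^2,\qquad
Y=\frac\Gamma\theta\Big(\frac{2|r^{n+K}|}{\sqrt K}+Z\Big).
\]
By \eqref{eq:increments} and \eqref{eq:typical}, $\sE Z\le K^2\Gamma^4\theta^2$ and $\sE|r^{n+K}|\le\Gamma^2\theta$. Therefore $\sE Y\le3\Gamma^{-2}$, and
\begin{equation}\label{eq:Y}
\sP(Y>1/\Gamma)\le3/\Gamma .
\end{equation}

Let $E$ be the event that $|w^n|\le\Lambda^2$ and $\kappa(w^n)>1-\mu$. Fix $n$ and a history up to round $n$ in $E$, and argue conditionally on them. By compactness, $\kappa=\kappa(w^n)\in[1/2,A]$ is an eigenvalue of $B_{w^n}$. Take a unit eigenvector $e$ and let $\ell(u)=\la e,u\ra_{w^n}$. Then $|\ell(u)|\le|u|$, and self-adjointness gives $\ell(B_{w^n}u)=\kappa\,\ell(u)$.

For $n\le m<n+K$, Lemma \ref{lem:deriv}(1) gives
\[
r^{m+1}=(1-\eta)r^m+B_{w^n}(\eta r^m+\bar u^m+\tilde u^m)+\varrho^m,\qquad
|\varrho^m|\le2A|\Delta w^m|\sum_{l<K}|\Delta w^{n+l}| .
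\]
Apply $\ell$ and put $a=1+\eta(\kappa-1)$. We obtain
\begin{equation}\label{eq:scalar}
\ell(r^{m+1})=a\,\ell(r^m)+\kappa\,\ell(\tilde u^m)+\epsilon_m,\qquad \sum_{m=n}^{n+K-1}|\epsilon_m|\le Z .
\end{equation}
Let $S=(\sum_{l<K}a^{2l})^{1/2}$. As $a\ge1-\eta/K$, we have $1/2\le a^l\le S$ for $l<K$, and $S\ge\sqrt K/2$. Iterating \eqref{eq:scalar} gives
\begin{equation}\label{eq:window}
\big|a^K\ell(r^n)+\Xi\big|\le|r^{n+K}|+SZ\le\frac{S\theta}{\Gamma}\,Y,\qquad
\Xi\coloneqq\sum_{l<K}a^{K-1-l}\kappa\,\ell(\tilde u^{n+l}).
\end{equation}
The variables $\kappa\,\ell(\tilde u^{n+l})$ are independent centered Gaussians. By Lemma \ref{lem:excite}, each has standard deviation at least
\[
\frac12\cdot\frac{\delta\theta}{\sqrt2}\cdot5\Lambda^{-13-18q}\ge\frac\theta\Gamma .
\]
So $\Xi$ is Gaussian with standard deviation at least $S\theta/\Gamma$. On the event $\{Y\le1/\Gamma\}$, \eqref{eq:window} confines $\Xi$ to an interval of length $2S\theta/\Gamma^2$ that is determined by the history. This has conditional probability at most $1/\Gamma$. Integrating over the history and using \eqref{eq:Y}, we find $\sP(E)\le4/\Gamma$.

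Together with \eqref{eq:easy} and Step 1, this shows that \eqref{eq:good} fails for the actual algorithm with probability at most $1/\Lambda+6/\Gamma\le p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

\begin{proof}
We omit the fixed argument $\xi$. Since $\cE$ is bounded on $\cZ$, Lemma \ref{lem:descent} gives $r^m\to0$.

We first find a cluster point. By \eqref{eq:ratio}, the densities $\d Q_i^{w_i^m}/\d P_i$ are uniformly bounded. Along a subsequence they converge weakly-$*$, and so does their tensor product. Along this subsequence, $R(w^m)$ converges pointwise and boundedly to some $z^*\in\cZ$, and hence so does $z^m=R(w^m)-r^m$. By dominated convergence, $Q^{w^m}\to Q^{z^*+\xi}$ in total variation. Therefore $R(w^m)\to R(z^*+\xi)$ in $\cB$. Thus $z^*$ is a cluster point of $(z^m)$ in $\cB$, and $r(z^*)=0$.

Next we prove a gradient inequality at $z^*$. The derivative of $r$ there is $B-I$, where $B=B_{z^*+\xi}$. By Lemma \ref{lem:deriv}, $B^2:\cB\to\cB$ factors through a compact operator on $\cK_{z^*+\xi}$. Hence $B-I$ is Fredholm. Let $\Pi$ be a bounded projection onto its range. By the analytic implicit function theorem, the set $\cM=\{z:\Pi r(z)=0\}$ is a finite-dimensional analytic manifold near $z^*$. Moreover, each $z$ near $z^*$ has a point $z'\in\cM$ with $|z-z'|\le C|r(z)|$.

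Since $\|\partial_z\Psi\|\le|r|$ and $r$ is Lipschitz, we have $|\Psi(z)-\Psi(z')|\le C|r(z)|^2$. Apply the {\L}ojasiewicz inequality \cite{Lo} to the analytic function $\Psi|_{\cM}$. It gives $\vartheta\in(0,1/2)$ with
\[
|\Psi(z')-\Psi(z^*)|^{1-\vartheta}\le C\|\partial_z\Psi(z')\|\le C|r(z)| .
\]
Consequently, $|\cE(z)-\cE(z^*)|^{1-\vartheta}\le C|r(z)|$ on a ball around $z^*$.

The numbers $e_m=\cE(z^m)-\cE(z^*)$ decrease to zero. If one of them vanishes, the iteration is stationary from then on. Otherwise, whenever $z^m$ lies in the ball,
\[
e_m^\vartheta-e_{m+1}^\vartheta\ge\vartheta e_m^{\vartheta-1}\eta|r^m|^2\ge c\,|z^{m+1}-z^m|,\qquad e_{m+1}\le e_m-c\,e_m^{2-2\vartheta}.
\]
Start at a round where $|z^m-z^*|$ and $e_m$ are both small. By the first inequality, the iterates stay in the ball, converge to $z^*$, and satisfy $|z^m-z^*|\le Ce_m^\vartheta$. By the second, $e_m=O(m^{-1/(1-2\vartheta)})$. The theorem now follows from \eqref{eq:errors}.
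\end{proof}

\subsection{Proof of Proposition \ref{prop:hard}}

\begin{proof}
Consider a graph with positive integer edge weights $\omega_{ab}$. It is PLS-complete to find signs $\varsigma_a\in\{\pm1\}$ such that $\varsigma_a\sum_b\omega_{ab}\varsigma_b\le0$ for every vertex $a$ \cite{SY}. We may assume that these sums vanish for no choice of signs. To arrange this, delete isolated vertices, number the edges $0,\dots,J-1$, and replace the weight $\omega$ of edge $l$ by $2^{J}\omega+2^l$. Let $\bar\omega$ be the total weight.

\emph{A pair of players with a circle of equilibria.}
Let $s(x)=(s_1(x),s_2(x))=x/\max(|x|,\rho)$. If the law of a planar Brownian motion is tilted by $e^{y\cdot s(X_1)}$, then by rotational symmetry the mean of $4s(X_1)$ has the form $T(|y|)\,y/|y|$, with $0<T'\le4$. As $\rho\to0$, $T$ converges in $C^1[0,4]$ to
\[
4\,\frac{I_1(t)}{I_0(t)}=\sum_{l\ge1}\frac{8t}{t^2+j_l^2}.
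\]
Here $I_0,I_1$ are the modified Bessel functions and $j_l$ are the positive zeros of $J_0$. The limit has slope $2$ at zero, and its ratio to $t$ has negative derivative for $t>0$.

We can therefore fix $\rho>0$ so that $T$ has exactly two fixed points $0<t_*$ in $[0,4]$, with $T'(0)>1>T'(t_*)$. Since $T$ is increasing, these are the only zeros of $t-T(T(t))$, and they are simple. Hence
\begin{equation}\label{eq:simple}
\operatorname{dist}(t,\{0,t_*\})\le C|t-T(T(t))|,\qquad t\in[0,4].
\end{equation}

\emph{The reduction.}
Assign two players, with states $x_a$ and $x_a'$, to each vertex $a$. Set
\[
G=-4\sum_as(x_a)\cdot s(x_a')+\epsilon\sum_{\{a,b\}}\omega_{ab}\,s_1(x_a)s_1(x_b),\qquad \epsilon=c\,\bar\omega^{-2},
\]
where $c$ is a small rational constant. Every best response is a tilt $e^{y\cdot s}$ with $|y|\le5$. So $\Phi$ attains its global minimum on this compact family, and the problem has a solution.

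Take any Nash equilibrium that is a local minimizer. Let $y_a$ be the mean of $s$ for the first player at $a$, and let $t_a=4|y_a|$. The two best-response conditions at $a$ give $|t_a-T(T(t_a))|\le4\epsilon\bar\omega$. By \eqref{eq:simple}, $t_a$ is within $C\epsilon\bar\omega$ of $0$ or of $t_*$.

Suppose that $t_a$ is near $0$, and tilt both players at $a$ further by $e^{\tau s_1}$. With $\beta=T'(0)/4>1/4$, the second derivative of $\Phi$ at $\tau=0$ is $2\beta-8\beta^2+O(\epsilon\bar\omega)<0$. This contradicts local minimality. Thus $t_a=t_*+O(\epsilon\bar\omega)$ for every $a$.

Let $\alpha_a$ be the angle of $y_a$. Rotating the laws of both players at $a$ by the same angle changes $\Phi$ only through the second sum in $G$. So $(\alpha_a)$ is a local minimizer of
\[
\sum_{\{a,b\}}\omega_{ab}\,t_at_b\cos\alpha_a\cos\alpha_b .
\]
Put $h_a=\sum_b\omega_{ab}t_b\cos\alpha_b$. If $h_a\ne0$, then $\cos\alpha_a=-\operatorname{sign}h_a$. Two adjacent vertices cannot both have $|\cos\alpha|<1$, because both would have $h=0$ and the pair would form a saddle.

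Suppose that all neighbors $b$ of $a$ have $|\cos\alpha_b|=1$. Then $h_a=t_*\sum_b\omega_{ab}\cos\alpha_b+O(c)$ is nonzero and has the sign of this nonzero integer sum. It follows that every $\varsigma_a=\cos\alpha_a$ equals $\pm1$, and that these signs solve the given instance. They can be read off from the vectors $y_a$ at accuracy $\eps_0=t_*/16$.
\end{proof}

\appendix

\section{Proofs of Technical Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:BR}]
We drop the index $i$ and consider
\[
\partial_tU+\tfrac12\operatorname{tr}(\sigma\sigma^\top\partial_{xx}U)+b\cdot\partial_xU=\lambda^{-1}y^{\rm r}U,\qquad U(1,\cdot)=e^{-y^{\rm t}/\lambda}.
\]
The heat semigroup preserves Lipschitz bounds, and at time $t$ it maps bounded functions to functions with gradient $O(t^{-1/2})$. So Picard iteration in Duhamel's formula gives a continuous solution with $U$ and $\partial_xU$ bounded. By parabolic $L^p$ estimates, $U\in W^{1,2}_{p,\rm loc}$ on $\{t<1\}$ for every finite $p$.

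By the It\^o--Krylov formula \cite{Kr}, $U(t,X_t)\exp(-\lambda^{-1}\int_0^ty^{\rm r}(s,X_s)\,\d s)$ is a bounded $P$-martingale. In particular, $U$ is bounded away from zero, and $\phi[y]\coloneqq\sigma^\top\partial_xU/U$ is bounded. After normalization, this martingale is the stochastic exponential of $\int\phi[y]\cdot\d W$, and its terminal value is $\d Q^y/\d P$. By Girsanov's theorem, $Q^y$ is the law of the state under $\phi[y]$.

Girsanov's theorem also applies to any policy $\phi$ of linear growth, and it gives $H(Q^\phi|P)=\frac12\sE\int_0^1|\phi(t,X_t)|^2\d t$. Now \eqref{eq:gibbs} follows from $H(Q^\phi|Q^y)=H(Q^\phi|P)-\sE\log(\d Q^y/\d P)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:min}]
Let $\nu=(\nu_i)$ be signed measures of total mass zero with $\d\nu_i/\d P_i\in L^2(P_i)$. Set
\[
J_w(\nu)=\sum_i\lambda_i\int\Big(\frac{\d\nu_i}{\d Q_i^{w_i}}\Big)^2\d Q_i^{w_i},\qquad
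\mathcal I_w(\nu)=\sum_{i\ne j}\int\bF\,\d\nu_i\,\d\nu_j\prod_{l\ne i,j}\d Q_l^{w_l}.
\]
Taking $u_i=\lambda_i\,\d\nu_i/\d Q_i^{w_i}$ in \eqref{eq:sym} shows that $\kappa(w)=\sup_{\nu\ne0}\big(-\mathcal I_w(\nu)/J_w(\nu)\big)$.

By \eqref{eq:ratio}, $J_w\le e^{2|w-w'|}J_{w'}$. Since $|\bF|\le2L$, the integral of $\bF$ over the coordinates $l\ne i,j$ is $2L$-Lipschitz in $w$. Writing $\|\nu_i\|$ for the total variation norm, we get
\[
|\mathcal I_w(\nu)-\mathcal I_{w'}(\nu)|\le2L|w-w'|\Big(\sum_i\|\nu_i\|\Big)^2\le A^2|w-w'|J_{w'}(\nu).
\]
This proves the first claim.

For the second, let $w=z+\xi$ and let $\phi$ be any profile. Write $\nu_i=Q_i^{\phi_i}-Q_i^{w_i}=\rho_iQ_i^{w_i}$ and $\mathcal H=\sum_i\lambda_iH(Q_i^{\phi_i}|Q_i^{w_i})$. By Pinsker's inequality, $\|\nu_i\|\le\sqrt{2\mathcal H}$. By \eqref{eq:gibbs},
\[
\Phi(\phi)=\sum_iv_i(w_i)+\mathcal H+\int\Big(\bF-\sum_iz_i(X^i)\Big)\,\d\bigotimes_l(Q_l^{w_l}+\nu_l).
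\]
Expand the product. The terms of first order in $\nu$ vanish because $z=R(w)$. The formula for $\mathcal I_w$ makes sense for all finite signed measures, and as $\mathcal H\to0$,
\[
\Phi(\phi)-\Phi(\phi[w])=\mathcal H+\tfrac12\mathcal I_w(\nu)+O(\mathcal H^{3/2}).
\]

Fix $s\in(0,1)$ with $(1+s)\kappa(w)<1$. The entropy $H(Q_i^{\phi_i}|Q_i^{w_i})$ is the $Q_i^{w_i}$-mean of $(1+\rho_i)\log(1+\rho_i)-\rho_i$. This expression is at least $\rho_i^2/(2(1+s))$ where $|\rho_i|\le s$, and at least $c_s|\rho_i|$ elsewhere, for some $c_s>0$.

Let $\nu'_i$ have as its $Q_i^{w_i}$-density the centered version of $\rho_i1_{\{|\rho_i|\le s\}}$. Then $J_w(\nu')\le2(1+s)\mathcal H$ and $\|\nu_i-\nu_i'\|=O(\mathcal H)$. Hence $\mathcal I_w(\nu)=\mathcal I_w(\nu')+O(\mathcal H^{3/2})$, and
\[
\Phi(\phi)-\Phi(\phi[w])\ge\big(1-(1+s)\kappa(w)\big)\mathcal H-O(\mathcal H^{3/2}).
\]
Since $\mathcal H$ is comparable to $D(\phi,\phi[w])$, the profile $\phi[w]$ is a strict local minimizer.
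\end{proof}

\end{document}
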